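# One extra example makes cooperative communication error-free under small violations of common ground

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport models of cooperative communication face a trade-off. Probabilistic plans tolerate small differences between the agents' beliefs but may convey little, while greedy plans may fail under the slightest difference. We show that one extra example removes this trade-off. Consider $m$ data and finitely many hypotheses, and suppose that $k$ consistent examples would identify each hypothesis if common ground were exact. We construct a protocol that sends $k+1$ ordered, consistent examples and never errs when the agents' matrices are sufficiently close. It uses one fixed convention, which does not depend on the matrices. Relative to the weakest entry needed for teaching, the tolerated difference is inverse polynomial in $m^{k+1}$ when $k\ge2$. For $k=1$ our tolerance is exponentially small. The extra example cannot in general be saved: on an explicit class of such matrices, every protocol with $k$ consistent examples has Cooperative Index below $e(k+1)/m$ for some arbitrarily close pair. For $n\times n$ doubly stochastic matrices, the best robust index is $1/n$ with one example, $1/2+O(1/n)$ with two unordered examples, and $1$ with two ordered examples.

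## 1 Introduction

A cooperative teacher chooses examples with the learner in mind, and a cooperative learner interprets them with the teacher in mind. Both rely on common ground, which two real agents never share exactly. Wang, Wang, Paranamana and Shafto [1] modeled this process as entropy regularized optimal transport. They proved that the resulting plans vary continuously with the common ground. They also showed that greedy selection of data, which raises effectiveness, can destroy this robustness. They concluded that probabilistic reasoning strikes the balance between the two.

This leaves open how far the balance can be improved. Continuity alone is a weak guarantee, since the continuous plans of [1] can do no better than guessing on some matrices. Sequential models reach certainty in the limit of many examples [4]. We ask how many examples make communication both error-free and robust. The answer is at most one more than exact common ground requires, whatever the numbers of data and hypotheses.

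The paper is organized as follows. Section 2 extends the setting of [1] to several examples and reviews related work. Section 3 gives the protocol, shows that the extra example is needed in general, and treats square matrices, where the order of the examples turns out to matter. Proofs are in the Supplementary Text.

## 2 Cooperative communication with several examples

### 2.1 Background on cooperative inference

Let $\mathcal D$ be a set of $m\ge2$ data and $\mathcal H$ a set of $n\ge2$ hypotheses, with a uniform prior on $\mathcal H$. An agent's view of the common ground is a non-negative $m\times n$ matrix $M$. Datum $i$ is *consistent* with hypothesis $j$ if $M_{ij}>0$. Throughout, $\|\cdot\|$ denotes the largest absolute entry.

**Sinkhorn plans.** For square $M$ with a positive diagonal, alternating row and column normalization converges to a doubly stochastic matrix $\Phi(M)$. Cooperative inference uses $\Phi(M)$ as the plan of both agents. It is error-free exactly when $M$ has a single positive diagonal [2], and its success probability can be as low as $1/n$ [3]. Raising the entries of $M$ to a large power concentrates the plan on the leading diagonals, but agents with nearby matrices may then choose disjoint diagonals [1].

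### 2.2 Framework

**Protocols.** A *message* of $t$ ordered examples is a sequence $\omega\in\mathcal D^t$, with repetition allowed. A message of unordered examples is a multiset. Write $M_{\omega j}=\min_{i\in\omega}M_{ij}$.

Let $\Omega$ be the set of messages. A *protocol* assigns to each matrix $M$ in its domain two $\Omega\times\mathcal H$ matrices: a column-stochastic teaching plan $T(M)$ and a row-stochastic learning plan $L(M)$. We require only that the teacher be consistent:
$$M_{\omega j}=0\ \Longrightarrow\ T_{\omega j}(M)=0 .$$
Sinkhorn plans have this property. Without it, the agents could ignore $M$ and use a fixed code.

If the teacher holds $M$ and the learner holds $M'$, the success probability is the **Cooperative Index** [2],
$$\mathrm{CI}\big(T(M),L(M')\big)=\frac1n\sum_{\omega,j}T_{\omega j}(M)\,L_{\omega j}(M').$$

**Teachability.** A *$k$-code* is an injection $\pi:\mathcal H\to\mathcal D^k$. Define
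$$\mu_k(M)=\max_{\pi}\ \min_j\ M_{\pi(j)\,j},$$
and call $M$ *$k$-teachable* if $\mu_k(M)>0$. Agents who share $M$ exactly can reach $\mathrm{CI}=1$ with $k$ ordered examples if and only if $M$ is $k$-teachable. A square matrix is $1$-teachable if and only if it has a positive diagonal.

**Robust effectiveness.** For a compact class $\mathcal F$ of matrices, let
$$\mathrm{CI}^*(\mathcal F,\Omega)=\sup_{T,L}\ \lim_{\delta\to0}\ \inf\big\{\mathrm{CI}(T(M),L(M')) : M,M'\in\mathcal F,\ \|M-M'\|\le\delta\big\}.$$
The supremum is over all protocols, continuous or not.

**Example.** Let $M=\begin{pmatrix}1-u&u\\ u&1-u\end{pmatrix}$ with $0\le u\le1$. As $u$ goes from $0$ to $1$, the two hypotheses must exchange their data. With one example, a continuous teacher must at some point treat them alike. With two examples they can pass each other. The teacher sends

- $11$ for $h_1$ and $22$ for $h_2$, if $u\le1/3$;
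- $12$ for $h_1$ and $21$ for $h_2$, if $1/3<u<2/3$;
- $22$ for $h_1$ and $11$ for $h_2$, if $u\ge2/3$.

The learner always reads $12$ as $h_1$ and $21$ as $h_2$. It reads $11$ and $22$ according to whether its own parameter $u'$ is below $1/2$. No error occurs if $|u-u'|<1/6$.

In general, many such exchanges overlap and happen at once, and they all have to be coordinated.

### 2.3 Connections to existing theories

The closest earlier results are the continuity theorems of [1, 3] and the bounds on CI in [2, 3]. Recently, Malavolta et al. [5] showed that an exponentially small perturbation can move a Sinkhorn limit by a constant, and gave a capacity-constrained variant that is polynomially robust. These results concern plans for a single datum, whose effectiveness is limited by Proposition 3 below.

In machine teaching, Simon and Telle [6] express teaching dimensions through matchings of concepts to consistent samples. Teachability is a condition of the same kind, but their teacher knows the learner exactly. Devidze et al. [7] study how teaching a fixed learner degrades when the teacher's knowledge is noisy. Compression with mismatched priors [8, 9] has the same motivation as our work, but its codewords need not be consistent with anything. Wdowinski [10] relates surplus in Hall's condition to connectivity of spaces of matchings, which is close in spirit to the role of our extra example. We know of no earlier result that gives error-free, robust communication at a constant additive cost in examples.

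Our construction borrows four ideas:

- assigning objects by bids, as in the auction algorithm [11];
- linking exclusive maxima to fixed points of min-max maps, as in tropical linear algebra [12], with Shapley's discounting [13];
- breaking ties by random weights [14];
- staggering transitions, as in Ostrand's covers [15].

The step specific to our problem is the count in Lemma A.2.

## 3 Analyzing the number of examples

### 3.1 One extra example is sufficient

**Theorem 1.** *Let $k\ge1$, $2\le n\le m^k$ and $N=m^{k+1}$. Put $\epsilon=N^{-35}$ if $k\ge2$, and $\epsilon=N^{-6n-17}$ if $k=1$. There is a protocol with $k+1$ ordered examples, defined and continuous on all $k$-teachable matrices, with the following property. If $M$ is $k$-teachable and $M'\ge0$ satisfies $\|M-M'\|\le\epsilon\,\mu_k(M)$, then $M'$ is $k$-teachable and*
$$\mathrm{CI}\big(T(M),L(M')\big)=1 .$$
*For $k\ge2$ and rational inputs, a deterministic (discontinuous) variant has the same guarantee. Given a suitable fixed table, it runs in time polynomial in $N$ and the input length.*

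The two matrices may have different zero patterns, and neither agent knows anything else about the other's matrix. We have not optimized the exponents.

**The convention.** Let $\Omega=\mathcal D^{k+1}$, and set
$$\gamma=\begin{cases}N^{-14},&k\ge2,\\ N^{-3n-4},&k=1,\end{cases}\qquad \Lambda=4N,\qquad \eta=\frac{\gamma}{2\Lambda}.$$
The agents share a numbering $r:\Omega\to\{1,\dots,N\}$ and a table $c\in[0,1)^{\Omega\times\mathcal H}$. A random table is suitable with probability at least $7/8$ (Lemma A.1). It is chosen once, and then works for all pairs $M,M'$ in the theorem.

Some convention is unavoidable. A teaching rule that is symmetric in the hypotheses treats them all alike on the all-ones matrix. It then has $\mathrm{CI}=1/n$ for any number of examples.

**The protocol.** Each agent applies the following steps to its own matrix.

1. *Levels.* Put
$$x_{ij}=\Lambda\big(\min\{M_{ij}/\mu_k(M),1\}-1\big)\in[-\Lambda,0],\qquad x_{\omega j}=\min_{i\in\omega}x_{ij}.$$
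Inconsistent entries have level $-\Lambda$. The entries used by an optimal $k$-code have level $0$.

2. *Staircases.* The *window* of $\omega$ is the set $\mathbb Z+\big(\frac{r(\omega)-1}{N},\frac{r(\omega)}{N}\big)$. Let $\psi_\omega$ be the continuous function that fixes the integers, has slope $N$ on this window, and is flat elsewhere. Then $|\psi_\omega(u)-u|<1$, and $\psi_\omega(u)$ is an integer outside the window. Different windows are disjoint, and none contains $0$.

3. *Scores and leads.* For a vector of *bids* $p\in\mathbb R^n$, put
$$s_{\omega j}=\psi_\omega(x_{\omega j})+c_{\omega j}+p_j,$$
$$g_{\omega j}(x,p)=\min\Big\{s_{\omega j}-\max_{j'\ne j}s_{\omega j'},\ \ x_{\omega j}+\Lambda\Big\},\qquad g_j=\max_\omega g_{\omega j}.$$
The *lead* $g_{\omega j}$ is positive exactly when $\omega$ is consistent with $j$ and $j$ has the strictly highest score on $\omega$.

4. *Bids.* Take the unique $p$ satisfying $g_j(x,p)+\eta p_j=0$ for all $j$ (Lemma A.3).

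5. *Plans.* Write $u_+=\max\{u,0\}$. The teacher uses $T_{\omega j}\propto(g_{\omega j}-\gamma/4)_+$. Given $\omega$, the learner infers $j$ with probability $\min\{1,8(g_{\omega j})_+/\gamma\}$, and guesses uniformly with the remaining probability.

The bids play the role of the column factors in Sinkhorn scaling. Sinkhorn scaling gives every hypothesis the same total mass, whereas these bids give every hypothesis a message of its own.

The extra example enters through a count. Each pair $(i,j)$ with $i$ consistent with $j$ supplies its own message $(\pi(j),i)$, so there are at least as many usable messages as relevant entries of $M$. Because the windows are disjoint, each entry can tune a tie on only one message. Too few degrees of freedom remain to tie all the others.

### 3.2 The extra example is necessary

**Theorem 2.** *Let $k\ge1$ and $m\ge2$. Put $b=\lceil m/(k+1)\rceil$, $a=m-b+1$ and $n=a^k$. Let $\mathcal F$ be the class of $m\times n$ matrices with entries in $[0,1]$ and all column sums equal to $a-\frac12$. Every $M\in\mathcal F$ has $\mu_k(M)\ge1/(2b)$, and*
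$$\frac1m\ \le\ \mathrm{CI}^*(\mathcal F,\mathcal D^k)\ <\ \frac{e(k+1)}{m},\qquad\qquad \mathrm{CI}^*(\mathcal F,\mathcal D^{k+1})=1 .$$

On this class, $k$ examples are perfect under exact common ground. For fixed $k$ and large $m$, an arbitrarily small disagreement can make them almost useless, whatever the protocol. Up to the factor $e(k+1)$, nothing beats running the protocol of Theorem 1 and letting the learner guess the last example.

### 3.3 Square matrices and the order of examples

Let $\mathcal B_n$ be the class of $n\times n$ doubly stochastic matrices, with $n\ge2$. Every square matrix with a positive diagonal has the same Sinkhorn plan as a member of $\mathcal B_n$.

**Proposition 3.** *The value of $\mathrm{CI}^*(\mathcal B_n,\Omega)$ is as follows.*

| Messages $\Omega$ | Best robust Cooperative Index |
|---|---|
| one example | $1/n$ |
| two unordered examples | between $1/2$ and $(\lfloor n/2\rfloor+1)/n$ |
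| two ordered examples | $1$ |
| three unordered examples | $1$ |

*Moreover, on $\mathcal B_n$, error-free communication is possible for $\|M-M'\|\le n^{-12n-36}$ with two ordered examples, and for $\|M-M'\|\le n^{-107}$ with three ordered examples.*

With one example, therefore, no change of cost, regularizer or depth of recursion improves the worst case of Sinkhorn plans. The second row shows that the count behind Theorem 1 has little room to spare. Unordered pairs provide about half as many messages as ordered pairs, and they lose about half of the effectiveness.

## 4 Conclusions

The conflict between effectiveness and robustness comes from using the least possible number of examples. One more ordered example gives continuous plans that never fail under small violations of common ground, and in general it cannot be omitted.

Two limitations remain. First, the protocol rests on an agreed convention, and we do not claim that it is collusion-free in the sense of [16]. It shows what consistent agents can achieve and is not offered as a model of human reasoning. Second, for $1$-teachable matrices we obtain polynomial tolerance with three examples but only exponentially small tolerance with two. We do not know whether this gap is real.

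# Supplementary Text

## A Proof of Theorem 1

Note that $mn\le N$ and $N\ge4$, and that $N\ge8$ when $k\ge2$. Put $\kappa=1$ if $k=1$, and $\kappa=3/2$ if $k\ge2$.

### A.1 Choice of the convention

**Definition.** A *message graph* is a loopless multigraph on a nonempty set of hypotheses, whose edges are labeled by pairwise distinct messages.

- It is *dense* if it has $v$ vertices and at least $\kappa v$ edges.
- It is *$\beta$-tied* under $c$ if there are reals $p_j$ such that, for every edge $jj'$ with label $\omega$,
$$\operatorname{dist}\big(p_j+c_{\omega j}-p_{j'}-c_{\omega j'},\ \mathbb Z\big)<\beta .$$

The table $c$ is *generic* if no dense message graph is $\gamma$-tied under $c$.

**Lemma A.1.** *A table with independent uniform entries in $\{0,\gamma,2\gamma,\dots,1-\gamma\}$ is generic with probability at least $7/8$.*

*Proof.* Draw the entries uniformly from $[0,1)$ and round them down to multiples of $\gamma$. Rounding changes each difference $c_{\omega j}-c_{\omega j'}$ by less than $\gamma$. So it suffices to bound the probability that some dense graph is $2\gamma$-tied before rounding.

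Fix a message graph with $v$ vertices and $q\ge v$ edges. Its labels are distinct, so the differences $c_{\omega j}-c_{\omega j'}$ on its edges are independent and uniform modulo $1$. Condition on the differences along a spanning forest. Each of the at least $q-v+1$ other edges closes a cycle of length at most $v\le N$.

If the graph is $2\gamma$-tied, we sum around this cycle and the $p_j$ cancel. The difference on the closing edge must then lie within $2N\gamma$ of a value determined by the forest. Hence the graph is $2\gamma$-tied with probability at most $(4N\gamma)^{q-v+1}$.

There are at most $(Nn^2)^q\le N^{3q}$ sets of $q$ labeled edges. If $k\ge2$, a dense graph has $q-v\ge q/3$, so the total probability is at most
$$\sum_{q\ge1}\big(N^3(4N^{-13})^{1/3}\big)^q=\sum_{q\ge1}(4/N^4)^{q/3}<\sum_{q\ge1}10^{-q}=\tfrac19 .$$
If $k=1$, we may delete edges until $q=v\le n$. The total probability is then at most
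$$\sum_{q\le n}N^{3q}\cdot4N\gamma\le8N^{-3}\le\tfrac18.\qquad\square$$

From now on, $c$ is a fixed generic table whose entries are multiples of $\gamma$.

### A.2 Some high bidder has a clear lead

**Lemma A.2.** *Let $x\in[-\Lambda,0]^{m\times n}$, and suppose that some $k$-code $\pi$ has $x_{\pi(j)\,j}=0$ for all $j$. For every $p\in\mathbb R^n$ there is a hypothesis $j$ with*
$$p_j\ge\max_{j'}p_{j'}-\Lambda\qquad\text{and}\qquad g_j(x,p)\ge\gamma .$$

*Proof.* Adding a constant to all bids changes no lead, so assume $\max_jp_j=0$.

**Step 1: a gap.** The numbers $x_{ij}+p_j$ are at most $0$, and at least one equals $0$. So at most $N-1$ of them are negative. Hence for some $\ell\in\{0,4,\dots,4N-4\}$, none of them lies in $[-\ell-4,-\ell)$. Put
$$A_j=\{i: x_{ij}+p_j\ge-\ell\},\qquad C=\{j:A_j\ne\emptyset\}.$$
The set $C$ is nonempty. If $j\in C$, then $p_j\ge-\ell$, because $x\le0$. Consequently every datum of $\pi(j)$ belongs to $A_j$.

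Say that $j$ *covers* $\omega$ if $\omega\in A_j^{k+1}$, and call $\omega$ *covered* if some $j$ covers it. Since $-1<s_{\omega j}-(x_{\omega j}+p_j)<2$, we have
$$s_{\omega j}>-\ell-1\ \text{ if $j$ covers }\omega,\qquad s_{\omega j}<-\ell-2\ \text{ otherwise.}\tag{1}$$

Suppose that on some covered message $\omega$, the score of a hypothesis $j$ exceeds all others by at least $\gamma$. By (1), $j$ covers $\omega$. So $p_j\ge-\ell\ge-\Lambda$ and $x_{\omega j}+\Lambda\ge\Lambda-\ell\ge4$. Thus $g_{\omega j}\ge\gamma$, and we are done.

We may therefore assume that on every covered message the two highest scores differ by less than $\gamma$. By (1), both belong to hypotheses that cover the message. We derive a contradiction.

**Step 2: regular messages.** Call a covered message $\omega$ *regular* if $\psi_\omega(x_{\omega j})$ is an integer for every $j$ that covers it. For each regular message, join two hypotheses with the two highest scores by an edge labeled $\omega$. This gives a $\gamma$-tied message graph $\Gamma$ on $C$. We now count its edges.

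Let $E=\{(i,j):i\in A_j\}$. Let $Z$ be the number of pairs $(i,j)$ such that $j\in C$ and $i$ occurs in $\pi(j)$. These $Z$ pairs lie in $E$ and have $x_{ij}=0$.

If a covered message $\omega$ is not regular, then some $(i,j)\in E$ has $x_{ij}$ in the window of $\omega$. The windows are disjoint and avoid $0$. So at most $|E|-Z$ covered messages are not regular.

On the other hand, the messages
$$(\pi(j),i),\qquad(i,j)\in E,\tag{2}$$
are covered, and they are distinct because $\pi$ is injective. Let $X$ be the number of covered messages not of this form. Then $\Gamma$ has at least
$$(|E|+X)-(|E|-Z)=Z+X$$
edges.

**Step 3: the case $k=1$.** Here $Z=|C|$. So $\Gamma$ is dense, contrary to the choice of $c$.

**Step 4: the case $k\ge2$.** Partition $C$ into three sets:

- $C_0$, where $|A_j|=1$;
- $C_1$, where $|A_j|\ge2$ and $\pi(j)$ is a constant sequence;
- $C_2$, where $\pi(j)$ is not constant.

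Then $Z\ge|C|+|C_2|$.

For $j\in C_1$, write $\pi(j)=(i,\dots,i)$ and choose $i'\in A_j\setminus\{i\}$. Then $j$ covers the message $(i,\dots,i,i',i)$, which has $i'$ in position $k$. The first $k$ entries of this message form a non-constant sequence beginning with $i$, and $i$ determines $j$. So different $j\in C_1$ give different prefixes.

Such a message has the form (2) only if its prefix is $\pi(j')$ for some $j'\in C_2$. Therefore $X\ge\max\{0,|C_1|-|C_2|\}$, and $\Gamma$ has at least
$$|C|+\max\{|C_1|,|C_2|\}\ \ge\ |C_0|+\tfrac32\big(|C_1|+|C_2|\big)$$
edges.

A hypothesis in $C_0$ covers only one message, so it has degree at most one in $\Gamma$. If $C=C_0$, then $\Gamma$ has at most $|C|/2$ edges, which contradicts the count. Otherwise, deleting $C_0$ removes at most $|C_0|$ edges and leaves a dense $\gamma$-tied graph on $C_1\cup C_2$. This again contradicts the choice of $c$. $\square$

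### A.3 Every hypothesis has a clear lead

**Lemma A.3.** *For each $x\in[-\Lambda,0]^{m\times n}$, the equations $g_j(x,p)+\eta p_j=0$, $j\in\mathcal H$, have a unique solution $p(x)$. Write $G_{\omega j}(x)=g_{\omega j}(x,p(x))$. Then:*

*(a) $\|G(x)-G(x')\|\le(6N/\eta)\,\|x-x'\|$ for all $x,x'$;*

*(b) if $x$ satisfies the assumption of Lemma A.2, then $\max_\omega G_{\omega j}(x)\ge\gamma/2$ for every $j$.*

*Proof.* Put $y_{\omega j}=\psi_\omega(x_{\omega j})+c_{\omega j}$. Then
$$p_j-g_j(x,p)=\min_\omega\ \max\Big\{\max_{j'\ne j}\big(p_{j'}+y_{\omega j'}-y_{\omega j}\big),\ \ p_j-x_{\omega j}-\Lambda\Big\}.$$
The right side is built by minima and maxima from functions of the form $p_{j'}+\text{constant}$, so it is $1$-Lipschitz in $p$. Hence
$$F_x(p)=\frac{p-g(x,p)}{1+\eta},\qquad g=(g_j)_{j\in\mathcal H},$$
is a contraction with ratio $1/(1+\eta)$. Its unique fixed point is the required $p(x)$.

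(a) Let $\delta=\|x-x'\|$. Each $\psi_\omega$ is $N$-Lipschitz. So for fixed $p$, replacing $x$ by $x'$ changes each lead by at most $2N\delta$. Therefore
$$(1+\eta)\|p(x)-p(x')\|\le\|p(x)-p(x')\|+2N\delta,$$
that is, $\|p(x)-p(x')\|\le2N\delta/\eta$. Leads are $2$-Lipschitz in $p$, so
$$\|G(x)-G(x')\|\le2N\delta+4N\delta/\eta\le6N\delta/\eta.$$

(b) Let $p=p(x)$, and let $j^*$ be the hypothesis given by Lemma A.2. For every $j$,
$$g_j=-\eta p_j\ \ge\ -\eta p_{j^*}-\eta\Lambda\ =\ g_{j^*}-\gamma/2\ \ge\ \gamma/2.\qquad\square$$

### A.4 Completion of the proof

**The plans are well defined.** Let $M$ be $k$-teachable, with levels $x$. An optimal $k$-code has level $0$, so Lemma A.3(b) applies. The teacher's normalizing constants are therefore at least $\gamma/4$.

If $T_{\omega j}>0$, then $x_{\omega j}>-\Lambda$, so $M_{\omega j}>0$ and the teacher is consistent. At most one hypothesis has a positive lead on a given message, so the learner's plan is row-stochastic.

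The function $\mu_k$ is $1$-Lipschitz, so $x$ is continuous in $M$. By Lemma A.3(a), both plans are continuous.

**The learner is never wrong.** Let $\mu=\mu_k(M)$ and $\mu'=\mu_k(M')$, where $\|M-M'\|\le\epsilon\mu$. Then $|\mu-\mu'|\le\epsilon\mu$, so $\mu'>0$. Put $w=\min\{M_{ij},\mu\}$ and $w'=\min\{M'_{ij},\mu'\}$. Then $|w-w'|\le\epsilon\mu$, and
$$\Big|\frac w\mu-\frac{w'}{\mu'}\Big|\le\frac{|w-w'|}{\mu}+\frac{w'}{\mu'}\cdot\frac{|\mu-\mu'|}{\mu}\le2\epsilon .$$
So the levels $x'$ of $M'$ satisfy $\|x-x'\|\le2\Lambda\epsilon=8N\epsilon$. Since $\eta=\gamma/(8N)$, Lemma A.3(a) gives
$$\|G(x)-G(x')\|\le\frac{384N^3\epsilon}{\gamma}\le\frac\gamma8.\tag{3}$$
The last inequality says that $\epsilon\le\gamma^2/(3072N^3)$. It holds because $N^4\ge4096$ when $k\ge2$, and $N^6\ge4096$ when $k=1$.

If $T_{\omega j}(M)>0$, then $G_{\omega j}(x)>\gamma/4$. By (3), $G_{\omega j}(x')>\gamma/8$, so $L_{\omega j}(M')=1$. Hence $\mathrm{CI}(T(M),L(M'))=1$.

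**Running time for $k\ge2$.** The value $\mu_k(M)$ is found by testing each entry of $M$ as a threshold, with one bipartite matching computation per test.

We have $\|p(x)\|\le\|g(x,0)\|/\eta\le(\Lambda+1)/\eta$. So $O(\eta^{-1}\log N)$ iterations of $F_x$, started at $0$, give $p(x)$ to within $\gamma/32$, and hence all leads to within $\gamma/16$. The number of iterations is polynomial in $N$, and bit lengths grow only linearly with it.

In the deterministic variant, the teacher sends a message $\omega$ with the largest computed lead for $j$. Its true lead is at least $\gamma/2-\gamma/8>0$, so it is consistent. By (3), its lead for the learner is at least $\gamma/4$, and the learner's computed value is at least $3\gamma/16>0$. The learner outputs the hypothesis with the highest computed score on $\omega$, which is $j$. $\square$

## B Proofs of Theorem 2 and Proposition 3

### B.1 Discontinuous protocols do not help

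**Lemma B.1.** *Let $\mathcal F$ be compact. Suppose that every continuous protocol on $\mathcal F$ has $\mathrm{CI}(T(M),L(M))\le\beta$ for some $M\in\mathcal F$. Then $\mathrm{CI}^*(\mathcal F,\Omega)\le\beta$.*

*Proof.* Take any protocol $(T,L)$ and any $\delta>0$. For $P\in\mathcal F$, let $U_P$ consist of those $M\in\mathcal F$ with $\|M-P\|<\delta/2$ that are positive wherever $P$ is. This is a relatively open set containing $P$.

Choose a finite subcover $\{U_{P_\alpha}\}$ and a subordinate partition of unity $\{\varphi_\alpha\}$. Then
$$\widetilde T(M)=\sum_\alpha\varphi_\alpha(M)\,T(P_\alpha),\qquad\widetilde L(M)=\sum_\alpha\varphi_\alpha(M)\,L(P_\alpha)$$
form a continuous protocol. Its teacher is consistent by the definition of $U_P$.

So $\mathrm{CI}(\widetilde T(M),\widetilde L(M))\le\beta$ at some $M$. By bilinearity, this value is a convex combination of values $\mathrm{CI}(T(P_\alpha),L(P_{\alpha'}))$ with $\|P_\alpha-P_{\alpha'}\|<\delta$. One of these is at most $\beta$. $\square$

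### B.2 Proof of Theorem 2

**Teachability.** Every column of $M\in\mathcal F$ has at least $a$ entries of size at least $1/(2b)$. Otherwise its $m-a+1=b$ smallest entries would sum to less than $1/2$, and the column sum would be less than $a-\frac12$.

So each of the $n=a^k$ hypotheses has at least $a^k$ sequences in $\mathcal D^k$ made of such data. Choosing distinct sequences greedily gives $\mu_k(M)\ge1/(2b)$.

Theorem 1 now gives $\mathrm{CI}^*(\mathcal F,\mathcal D^{k+1})=1$. If the teacher omits the last example and the learner guesses it uniformly, we obtain $\mathrm{CI}^*(\mathcal F,\mathcal D^k)\ge1/m$.

**The upper bound.** Consider a continuous protocol with $k$ examples. Let $S_{ij}(M)$ be the probability that the teacher's first example for $j$ is $i$.

The class $\mathcal F$ is compact and convex. By Brouwer's theorem, the map sending $M$ to the Euclidean projection of $M-S(M)$ onto $\mathcal F$ has a fixed point $M$. At this point,
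$$\langle S(M),\,M'-M\rangle\ge0\qquad\text{for all }M'\in\mathcal F.\tag{4}$$

We claim that $S_{ij}(M)\le1/b$ for all $i,j$. Suppose that $S_{ij}>1/b$. Then $M_{ij}>0$ by consistency. Column $j$ of $M$ has at most $a-1$ entries equal to $1$, so at least $b$ of its entries are below $1$. Since $\sum_{i'}S_{i'j}=1$, one of these entries, in a row $i'$, has $S_{i'j}\le1/b$. Moving a little mass from $M_{ij}$ to $M_{i'j}$ stays in $\mathcal F$ and violates (4). This proves the claim.

It follows that $T_{\omega j}(M)\le1/b$ for all $\omega$ and $j$. Hence
$$\mathrm{CI}(T(M),L(M))\le\frac1{nb}\sum_{\omega,j}L_{\omega j}(M)=\frac{(m/a)^k}{b}.$$
Finally, $b\ge m/(k+1)$ and $a>mk/(k+1)$. So the right side is less than $(1+1/k)^k(k+1)/m<e(k+1)/m$. Lemma B.1 completes the proof. $\square$

### B.3 Proof of Proposition 3

We use two facts about Sinkhorn scaling. If $A$ has the same zero pattern as a doubly stochastic matrix, then $\Phi(A)=D_1AD_2$ for positive diagonal matrices $D_1,D_2$ [17]. The map $\Phi$ is continuous on the square matrices that have a positive diagonal ([18]; see also [3]).

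**Lemma B.2.** *Suppose that $\Omega$ is partitioned into sets $\Omega_i$, $i\in\mathcal D$, such that $|\Omega_i|\le K$ and every message in $\Omega_i$ contains $i$. Then $\mathrm{CI}^*(\mathcal B_n,\Omega)\le K/n$.*

*Proof.* By Lemma B.1, it suffices to consider a continuous protocol. Put
$$S_{ij}=\sum_{\omega\in\Omega_i}T_{\omega j},\qquad R_{ij}=\sum_{\omega\in\Omega_i}L_{\omega j},\qquad W_{ij}=S_{ij}R_{ij}.$$
The columns of $S$ sum to $1$, and the rows of $R$ sum to at most $K$. Also $n\cdot\mathrm{CI}\le\sum_{i,j}W_{ij}$, and $W_{ij}(M)=0$ whenever $M_{ij}=0$.

For $\delta>0$, the map $M\mapsto\Phi(W(M)+\delta M)$ is continuous on $\mathcal B_n$ and preserves zero patterns. So it sends each face of this polytope into itself. The straight-line homotopy to the identity then preserves the boundary, so the map has degree one and is onto.

In particular, some $M_\delta$ is sent to the uniform matrix, which means that $W(M_\delta)+\delta M_\delta$ has rank one. Letting $\delta\to0$ along a convergent subsequence gives an $M$ at which $W$ has rank at most one.

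At this $M$, let $V=\sum_{i,j}W_{ij}$, and assume $V>0$, since otherwise there is nothing to prove. Let $u_i$ and $w_j$ be the row and column sums of $W$, so that $W_{ij}=u_iw_j/V$. By Cauchy–Schwarz,
$$V^{3/2}=\sum_{i,j}\sqrt{u_iw_jW_{ij}}\le\Big(\sum_{i,j}w_jS_{ij}\Big)^{1/2}\Big(\sum_{i,j}u_iR_{ij}\Big)^{1/2}\le V\sqrt K .$$
Hence $n\cdot\mathrm{CI}\le V\le K$. $\square$

**Two or three ordered examples.** Every $M\in\mathcal B_n$ is a convex combination of at most $n^2$ permutation matrices, by the theorems of Birkhoff and Carathéodory. So $\mu_1(M)\ge n^{-2}$. Repeating each datum shows that $\mu_2(M)\ge\mu_1(M)$. Theorem 1 with $k=1$, $N=n^2$ gives the tolerance $n^{-12n-36}$. With $k=2$, $N=n^3$ it gives $n^{-107}$.

**Three unordered examples.** The multiset $\{i,i,i'\}$ determines the ordered pair $(i,i')$ and is consistent with the same hypotheses. So the two-example protocol can be simulated exactly.

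**Two unordered examples.** If the teacher forgets the order and the learner guesses it, the two-example protocol succeeds with probability at least $1/2$. For the upper bound, identify $\mathcal D$ with $\mathbb Z/n\mathbb Z$. Every unordered pair can be written as $\{i,i+d\}$ with $0\le d\le\lfloor n/2\rfloor$. Assign it to one such $i$, and apply Lemma B.2 with $K=\lfloor n/2\rfloor+1$.

**One example.** Lemma B.2 with $K=1$ gives the upper bound $1/n$, and uniform guessing attains it. $\square$
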